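# Log-Normal Overshoot of Thompson Sampling in Linear-Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille and Lazaric bounded the frequentist regret of Thompson sampling (TS) in scalar linear-quadratic (LQ) control by $\widetilde O(T^{2/3}\sqrt{\log(1/\delta)})$, and conjectured the same bound in every dimension. We show that the state bound behind their analysis holds when the reachable subspace has dimension at most one, and fails on every other system once the admissible set is large enough. On these systems, whatever the episode length, the state exceeds $\exp(c\sqrt{\log(1/\delta)})$ with probability greater than $\delta$. Hence no regret bound polynomial in $T$ and $\log(1/\delta)$ is possible. We prove a matching upper bound for all systems with two states and one input. Optimism does not remove the problem: we give a system on which, at confidence $1-1/T$, the state of TS stays below $T^{o(1)}$ while exact optimism drives it above any prescribed power of $T$.

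## 1 Introduction

A learner that controls an unknown linear system must keep the state small while it explores. Abbasi-Yadkori and Szepesvári [2] showed that this is automatic for a learner playing the optimal gains of statistically plausible models, provided that every model has a contractive optimal closed loop. Abeille and Lazaric [3] replaced the assumptions of [2] by a simple admissible set, defined by a bound on the optimal cost and a bound on the parameter norm. They stated that contraction follows (their Prop. 2), and deduced that the state of TS is logarithmic in $1/\delta$ (their Cor. 1). They proved their regret bound for scalar systems and conjectured that it extends unchanged.

It has since been observed that contraction can fail beyond the scalar case, and later algorithms impose a minimum episode length and inject exploration noise [8, 9]. These works leave open whether the original algorithm fails or only its proof does. The difficulty is that a growing state is very informative, so the learner tends to identify the system before much harm is done.

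In this paper we settle the conjecture in the negative and measure the size of the failure.

1. The logarithmic state bound extends to systems whose reachable subspace has dimension at most one. On all other systems, including open-loop stable ones, a large enough admissible set gives the peak state at least a log-normal tail. Tuning the maximum episode length does not help.
2. With two states and one input the tail is no heavier. The exact price of confidence is then $\exp(\Theta(\sqrt{\log(1/\delta)}))$.
3. This upper bound is a benefit of randomization. Replacing each sample by the most optimistic plausible model can make the tail polynomial and the expected regret exponential in $T$.

## 2 Preliminaries

**The control problem.** The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^d$ obey
$$x_{t+1}=A_*x_t+B_*u_t+\epsilon_{t+1}=\theta_*^\top z_t+\epsilon_{t+1},\qquad x_0=0,$$
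where $z_t=(x_t,u_t)$. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\theta\|_V=\|V^{1/2}\theta\|$. We identify a model $\theta$ with the pair $\theta^\top=(A,B)$.

**Assumption 1.** Given the past, $\epsilon_{t+1}$ has mean zero, identity covariance and $L$-sub-Gaussian coordinates.

**Proposition 1** ([10]; [3, Prop. 1 and Lem. 1]). *For stabilizable $\theta$, the optimal gain $K=K(\theta)$, the closed loop $A_c=A+BK$ and the unique positive definite Riccati solution $P=P(\theta)$ satisfy*
$$P=Q+K^\top RK+A_c^\top PA_c,\qquad RK=-B^\top PA_c.\tag{1}$$
*They are smooth on the open set of stabilizable models. The optimal average cost is $J(\theta)=\operatorname{Tr}P$, and $J=\infty$ outside this set.*

**Assumption 2.** $\theta_*$ is an interior point of the compact set $\mathcal S=\{\theta:J(\theta)\le D,\ \|\theta\|\le S\}$.

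Positive constants $c,C$ may depend on $\theta_*,Q,R,D,S,L$ and the regularizer $\lambda$. They never depend on the horizon $T$, the confidence $\delta$ or the episode length $\tau$.

By (1) and compactness, there is $\varrho<1$ such that $A_c(\theta)$ contracts the norm $\|\cdot\|_{P(\theta)}$ by $\varrho$ for all $\theta$ near $\mathcal S$. In particular,
$$|\mu x-A_c(\theta)x|\ge c|x|\qquad\text{for }\theta\in\mathcal S\text{ and real }|\mu|\ge1.\tag{2}$$
After enlarging $\varrho$, we fix $r_0\le1$ such that every $\theta$ within $r_0$ of $\theta_*$ lies in $\mathcal S$ and makes $A_*+B_*K(\theta)$ contract $\|\cdot\|_{P(\theta_*)}$ by $\varrho$.

**The learning problem.** We study the regret and the peak state,
$$\mathrm{Reg}(T)=\sum_{t=0}^T\big(c_t-J(\theta_*)\big),\qquad X_T=\max_{t\le T}|x_t|.$$
The regularized least-squares (RLS) estimate $\hat\theta_t$ minimizes $\mathcal L_t(\theta)=\lambda\|\theta\|^2+\sum_{s<t}|x_{s+1}-\theta^\top z_s|^2$, from which we drop the constant terms with $z_s=0$. With $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$,
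$$\|\theta-\hat\theta_t\|_{V_t}^2=\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\le\mathcal L_t(\theta).\tag{3}$$
Let $\delta'=\delta/(8T)$ and
$$\beta_t=nL\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta')}+\sqrt\lambda\,S,\qquad \mathcal E_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta_t\}.$$

**Proposition 2** ([1, 2]). *For each $t$, $\mathbb P(\theta_*\notin\mathcal E_t)\le\delta'$.*

## 3 Thompson Sampling and Optimism for LQR

We consider the algorithm of [3], with any maximum episode length $\tau\in\{1,2,\dots,\infty\}$. An episode starts at time $0$. A new one starts as soon as $\det V_t$ has more than doubled or $\tau$ steps have elapsed. At the start of an episode, TS draws
$$\tilde\theta_t=\hat\theta_t+\beta_tV_t^{-1/2}\eta_t\quad\text{conditioned on }\tilde\theta_t\in\mathcal S,$$
where $\eta_t$ has independent standard normal entries. At other times $\tilde\theta_t=\tilde\theta_{t-1}$. The control is $u_t=K(\tilde\theta_t)x_t$.

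*Exact optimism* follows the same schedule, but takes for $\tilde\theta_t$ any minimizer of $J$ over $\mathcal E_t\cap\mathcal S$. For $\tau=\infty$ this is OFU-LQ [2] run on $\mathcal S$.

## 4 Theoretical analysis

Let $r_*=\operatorname{rank}[B_*,\,A_*B_*]$. We have $r_*\ge2$ exactly when the reachable subspace has dimension at least two. This covers every controllable system with $n\ge2$.

**Theorem 1.** *Under Asm. 1 and 2, TS satisfies the following for all $T\ge1$, $\delta\in(0,1)$ and $\tau$.*

*(i) If $r_*\le1$, then $X_T\le C\log(8T/\delta)$ with probability at least $1-\delta$.*

*(ii) Let $r_*\ge2$ and let the noise be i.i.d. $\mathcal N(0,I)$. There are $D_0,S_0$, depending only on $(\theta_*,Q,R)$, such that for $D\ge D_0$ and $S\ge S_0$,*
$$\mathbb P\big(|x_k|\ge2^k\big)\ge e^{-Ck^2}\qquad\text{for all }1\le k\le T.$$

**Theorem 2.** *Let $n=2$ and $d=1$. Under Asm. 1 and 2, for all $T,\delta,\tau$, with probability at least $1-\delta$ TS satisfies*
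$$X_T\le\exp\big(C\sqrt{\log(8T/\delta)}\big).$$

**Corollary 1.** *In the setting of Thm. 1(ii), fix $a\ge0$. Suppose that for all $T$ and $\delta$, some choice of $\tau$ gives $\mathrm{Reg}(T)\le T^aF(\delta)$ with probability at least $1-\delta$. Then, for small $\delta$,*
$$F(\delta)\ge\exp\big(c\sqrt{\log(1/\delta)}\big).$$
*For $n=2$ and $d=1$, such a bound does hold with $a=2$ and $F(\delta)=C\exp(C\sqrt{\log(1/\delta)})$.*

*Proof.* Take $T=k$, the largest integer with $e^{-Ck^2}>\delta$. With probability greater than $\delta$, $\mathrm{Reg}(k)\ge\lambda_{\min}(Q)4^k-(k+1)D$. The second claim follows from Thm. 2 and $\mathrm{Reg}(T)\le CTX_T^2$. ∎

The case $a=2/3$ disproves the conjectured extension of [3]. The last theorem shows that the other standard selection rule does much worse than Thm. 2.

**Theorem 3.** *Let*
$$A_*=\begin{pmatrix}0&-2\\2&0\end{pmatrix},\quad B_*=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=I,\quad D=7,\quad S=4,$$
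*and let $R>0$ be a sufficiently small absolute constant. Then Asm. 2 holds. For all $T,\delta,\tau,\lambda,L$ and any tie-breaking, exact optimism applies $u_t=0$ at every time before the second nonzero disturbance.*

*Consequently, for each $p\ge1$ there is a bounded i.i.d. noise satisfying Asm. 1 such that, for $\delta=1/T$ and large $T$:*

- *exact optimism has $X_T\ge cT^p$ with probability greater than $\delta$, and $\mathbb E\,\mathrm{Reg}(T)\ge c\,2^T$;*
- *TS has $X_T\le T^{o(1)}$ with probability at least $1-\delta$.*

This does not contradict [2], whose contraction assumption fails here: $A_*+B_*K$ has spectral norm at least $2$ for every $K$. Thm. 3 is proved in App. B.

### 4.1 Setting the Stage

**The sampling distribution.** Let $W_t=I+V_t/\beta_t^2$.

**Lemma 1.** *Consider a draw made when $\theta_*\in\mathcal E_t$. Given the past, it falls within $r_0$ of $\theta_*$ with probability at least a constant $p_0>0$. Its law is at most $C$ times the law of $\theta_*+\sqrt2\,W_t^{-1/2}\eta$, with $\eta$ standard normal.*

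*Proof.* The density is proportional to $q(\theta)=\exp(-\|\theta-\hat\theta_t\|_{V_t}^2/2\beta_t^2)\mathbf 1_{\mathcal S}(\theta)$. We have $q\ge e^{-2}$ on $\{\|\theta-\theta_*\|_{W_t}\le r_0\}$. On $\mathcal S$ we have $\|\theta-\theta_*\|\le2S$ and $\|\theta-\hat\theta_t\|_{V_t}^2\ge\frac12\|\theta-\theta_*\|_{V_t}^2-\beta_t^2$, so $q\le C\exp(-\|\theta-\theta_*\|_{W_t}^2/4)$. Both bounds integrate to constant multiples of $(\det W_t)^{-n/2}$. ∎

**Concentration events.** Let $\ell=\ell_0+\log(8T/\delta)$, where the large constant $\ell_0$ is chosen last, and let $G=C_0\ell$. Let $E_t$ be the event that for all $s\le t$,
$$|\epsilon_s|\le G,\qquad\theta_*\in\mathcal E_s,\qquad\|\tilde\theta_s-\theta_*\|_{V_s}\le G.$$

**Lemma 2.** *For a suitable $C_0\ge1$ independent of $\ell_0$, with probability at least $1-\delta/2$, $E_t$ holds for every $t\le T$ with $\max_{s<t}|x_s|\le e^\ell$.*

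*Proof.* By Prop. 2, the second condition fails at some $s\le T$ with probability at most $\delta/4$. Lem. 1 and sub-Gaussianity show that, outside a further event of probability $\delta/4$, all $|\epsilon_s|\le G$ and every draw has $\|\tilde\theta_s-\theta_*\|_{V_s}\le C\sqrt\ell\,\beta_s$. While the past states are below $e^\ell$, we have $\beta_s\le C\sqrt\ell$. Within an episode started at $s'$, the determinant rule gives $V_s\preceq2V_{s'}$. ∎

**Levels.** Fix $\Gamma\ge2$ such that $|x_{t+1}|\le\Gamma\max(|x_t|,G)$ on $E_{t+1}$. Put $m_k=G\Gamma^k$, and let $\sigma_k$ be the first time at which $|x_t|\ge m_k$. On the concentration events, $\sigma_1<\sigma_2<\cdots$ and, for $k\ge3$,
$$m_k\le|x_{\sigma_k}|<m_{k+1},\qquad m_{k-j}\le|x_{\sigma_k-j}|<m_k\quad(j=1,2).$$

### 4.2 Related Work and Challenges

**Upper bounds.** Abeille and Lazaric [4] improved the scalar regret to $\widetilde O(\sqrt T)$. Kargin et al. [8] obtained this rate in all dimensions for a modified TS, and Lale et al. [9] did so for a modified optimistic algorithm. Both add a minimum episode length because switching might make the state grow. Mete et al. [12] report very large empirical regret for TS and OFU-LQ, and suggest temporary instability as the cause.

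**Lower bounds.** The lower bounds of [5, 14] concern the dimension and the horizon, whereas ours concerns the confidence level on a fixed system. Heavy regret tails of TS are known in bandits and Bayesian optimization [6, 15], where the learner keeps playing a bad action. Our mechanism is different, and it persists when TS resamples at every step. Ho [7] studies limitations of optimism in a scalar adversarial control problem.

**Challenges.** It is classical that switching among stable matrices can be unstable (see [11] for an example in adaptive control), and that frequent resampling disrupts multi-step plans [13]. Here the gains must also be optimal for models that fit an exponentially growing trajectory. We construct two such models. Each plans to stabilize the system later, and the determinant rule replaces it before it does.

For the upper bound, we must show that a draw which prolongs such a trajectory at height $M$ has probability $M^{-c}$. We use the family of models that share a closed loop, familiar from [14]. The estimate degenerates when this closed loop has determinant near $-1$, and that case needs a separate argument.

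### 4.3 Bounding the State from Below

**Two indistinguishable models.**

**Lemma 3.** *If $r_*\ge2$, there are $g\ge2$ and state-control pairs $\phi_i=(y_i,w_i)$, $i=1,2$, with $y_1,y_2$ linearly independent and*
$$\theta_*^\top\phi_1=gy_2,\qquad\theta_*^\top\phi_2=-gy_1.$$
*Moreover, there are stabilizable $\theta_1,\theta_2$ with $\theta_i^\top\phi_j=\theta_*^\top\phi_j$ and $K(\theta_i)y_i=w_i$ for all $i,j$.*

*Proof.* For $w_0\in\mathbb C^d$ and large $g$, set
$$y=(I-\mathrm iA_*/g)^{-1}B_*w_0=B_*w_0+(\mathrm i/g)A_*B_*w_0+O(g^{-2}),\qquad w=-\mathrm igw_0.$$
Then $A_*y+B_*w=-\mathrm igy$. Let $\phi_1,\phi_2$ be the real and imaginary parts of $(y,w)$. If $\operatorname{rank}B_*\ge2$, choose $w_0$ so that $B_*w_0$ has independent real and imaginary parts. Otherwise choose a real $w_0$ with $B_*w_0$ and $A_*B_*w_0$ independent. In both cases $y_1,y_2$ are independent for large $g$.

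Let $Y=[y_1,y_2]$, let $\Pi$ be a left inverse of $Y$, and put $\bar K=[w_1,w_2]\Pi$ and $O=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Take $\omega=Rw_1$ if $w_1\ne0$, and any nonzero $\omega\in\mathbb R^d$ otherwise. For a unit vector $f\in\mathbb R^2$, consider the model
$$(x,u)\mapsto gYO\Pi x+Yf\,\omega^\top(u-\bar Kx).$$
It agrees with $\theta_*$ on $\phi_1$ and $\phi_2$. It is stabilizable, because its range lies in that of $Y$ and $(gO,f)$ is controllable.

Let $K_f$ be its optimal gain. On the range of $Y$, the optimal closed loop has matrix $gO+fk_f$, where $k_f=\omega^\top(K_f-\bar K)Y$. For $f=\pm e_2$ its determinant is $g(g\pm k_fe_1)$, so stability forces $\pm k_fe_1<0$. The unit circle is connected and $k_f$ is continuous, so $k_fe_1=0$ for some $f$. This says that $\omega^\top(K_fy_1-w_1)=0$.

By (1), $K_fy_1$ is a multiple of $R^{-1}\omega$, and so is $w_1$. Hence $K_fy_1=w_1$, and this model is $\theta_1$. The same construction applied to $(\phi_2,-\phi_1)$ gives $\theta_2$. ∎

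**Proof of Thm. 1(ii).** Choose $D_0$ and $S_0$ strictly above the costs and norms of $\theta_*,\theta_1,\theta_2$. Fix a constant $a\ge5\sqrt\lambda\|\Pi\|$ with $a\min_i|y_i|\ge2+\sqrt\lambda$. Define a reference trajectory $\bar z_t=(\bar x_t,\bar u_t)$, $t\ge1$, by letting $\bar z_t/(ag^{t-1})$ cycle through $\phi_1,\phi_2,-\phi_1,-\phi_2$. Let $\bar\theta_t$ be $\theta_1$ for odd $t$ and $\theta_2$ for even $t$. Then for all $s,t\ge1$,
$$\bar u_t=K(\bar\theta_t)\bar x_t,\qquad\bar\theta_t^\top\bar z_s=\theta_*^\top\bar z_s=\bar x_{s+1}.$$
For a small $\zeta>0$, consider the requirements
$$|\epsilon_1-\bar x_1|\le\zeta,\qquad|\epsilon_t|\le\zeta\ \ (2\le t\le k),\qquad\|\tilde\theta_t-\bar\theta_t\|\le\zeta\ \ (1\le t\le k).\tag{4}$$
As long as they hold,
$$|z_t-\bar z_t|\le C|x_t-\bar x_t|+Cg^t\zeta,\qquad|x_{t+1}-\bar x_{t+1}|\le C|z_t-\bar z_t|+\zeta.$$
All tracking errors are therefore at most $C^k\zeta$. So are the residuals $|x_{s+1}-\theta^\top z_s|$, $1\le s<t$, of any $\theta$ within $\zeta$ of $\bar\theta_t$. Take $\zeta=C_1^{-k}$ with $C_1$ large. Then all such $\theta$ lie in $\mathcal S$, and
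$$\sum_s|z_s-\bar z_s|^2\le\lambda,\qquad\mathcal L_t(\theta)\le2\lambda S^2\le2\beta_t^2.\tag{5}$$

*Every step starts an episode.* Let $v=(\Pi^\top e_i,0)$, where $i\in\{1,2\}$ has the parity of $t$, and let $M=ag^{t-1}$. By (5), $|v^\top z_t|\ge4M/5$ and
$$v^\top V_tv\le3\lambda|v|^2+2\sum_{1\le s<t}(v^\top\bar z_s)^2\le\Big(\frac3{25}+\frac2{15}\Big)M^2.$$
Thus $z_t^\top V_t^{-1}z_t\ge(v^\top z_t)^2/v^\top V_tv>1$, which means $\det V_{t+1}>2\det V_t$. So TS draws at each of the times $2,\dots,k$. The model $\tilde\theta_1$ is drawn at time $0$ or $1$, in both cases with $\hat\theta=0$ and $V=\lambda I$.

*Probability of tracking.* By (3) and (5), the unnormalized sampling density is at least $e^{-1}$ on the ball required in (4). Its integral is at most the volume of $\mathcal S$. Given the earlier requirements, each draw therefore satisfies (4) with probability at least $c\zeta^{n(n+d)}$, and each noise vector with probability at least $c\zeta^n$. The product is at least $e^{-Ck^2}$. On this event, $|x_k|\ge|\bar x_k|-\sqrt\lambda\ge2^k$. ∎

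### 4.4 Bounding the State from Above

**Proof of Thm. 1(i).** As in [2], the idea is that large prediction errors cannot occur often. The range of $B_*$ is $A_*$-invariant and has dimension at most one. By stabilizability, $A_*$ is stable on the quotient. On the concentration events, the state therefore stays within $CG$ of a fixed line.

Suppose that $\sigma_N\le T$ and $E_{\sigma_N}$ holds. For $3\le k\le N$, let $s_k=\sigma_k-1$. Then $x_{s_k+1}=\mu x_{s_k}+O(G)$ with $1\le|\mu|\le\Gamma$, so (2) gives
$$|(\tilde\theta_{s_k}-\theta_*)^\top z_{s_k}|\ge cm_k-CG.$$
Let $U_k=G^2I+\sum_{3\le j<k}z_{s_j}z_{s_j}^\top$. Since $\|\tilde\theta_{s_k}-\theta_*\|_{U_k}\le CG$, Cauchy–Schwarz yields
$$\det U_{k+1}/\det U_k=1+z_{s_k}^\top U_k^{-1}z_{s_k}\ge c\Gamma^{2k}.$$
Multiplying over $k$ gives $c^N\Gamma^{N^2}\le\det(U_{N+1}/G^2)\le(C\Gamma^{2N})^{n+d}$. This is false for a large constant $N$. Choose $\ell_0$ so that $m_N\le e^\ell$, and apply Lem. 2. ∎

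For the rest of this section and Sect. 4.5, let $n=2$, $d=1$ and $r_*=2$. Let $N\ge\sqrt\ell$ be an integer, and set
$$\zeta=\Gamma^{-N}=G/m_N,\qquad\mathcal B=\{\sigma_{4N}\le T\}\cap E_{\sigma_{4N}}.$$
By the choice of $\ell_0$, we may assume that $N$ exceeds any given constant. The next four steps are deterministic consequences of $\mathcal B$.

**One direction stays unexplored.** If $\lambda_{\min}(V_{\sigma_{3N}})\ge G^2/r_0^2$, all models used from time $\sigma_{3N}$ to time $\sigma_{4N}$ are within $r_0$ of $\theta_*$. Then $|x_{\sigma_{4N}}|\le Cm_{3N}<m_{4N}$, which is impossible. So there is a unit vector $v_*$ with
$$v_*^\top V_{\sigma_{3N}}v_*\le G^2/r_0^2.\tag{6}$$

**The state turns at every level.** For $N\le k\le2N$ and $s=\sigma_k-1$, we claim that
$$|\det(x_{s-1},x_s)|+|\det(x_s,x_{s+1})|\ge cm_k^2.\tag{7}$$
Suppose the left side is at most $\varepsilon m_k^2$, where $\varepsilon\ge\zeta$ is small. Let $e$ be a unit vector orthogonal to $x_s$. The inner products of $z_{s-1}$ and $z_s$ with $(e,0)$ and with $\theta_*e$ are all $O(\varepsilon m_k)$. By controllability, $(e,0)$ and $\theta_*e$ are linearly independent in $\mathbb R^3$, uniformly in $e$. Hence $z_s=\mu'z_{s-1}+O(\varepsilon m_k)$ with $|\mu'|\le C$.

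Since $|(\tilde\theta_s-\theta_*)^\top z_{s-1}|\le G$, it follows that $x_{s+1}=A_c(\tilde\theta_s)x_s+O(\varepsilon m_k)$. But we also have $x_{s+1}=\mu x_s+O(\varepsilon m_k)$ with $|\mu|\ge1$. By (2), $\varepsilon\ge c$, which proves (7).

**The closed loop is frozen.** Let $t_0=\sigma_N+1$, and let $v=(v_x,v_u)$ be a unit eigenvector for the smallest eigenvalue of $V_{t_0}$. By (7) and interlacing, the other two eigenvalues are at least $cm_N^2$. By (6), $|v-v_*|\le C\zeta$ for a suitable sign of $v_*$. Therefore $|v^\top z_t|\le C(G+\zeta|x_t|)$ for all $t<\sigma_{3N}$.

Applied to the three states in (7) with $k=N$, this gives $|v_x|\le C|v_u|+C\zeta$, so $|v_u|\ge c$. Define
$$\bar K=-v_x^\top/v_u,\qquad\bar A=A_*+B_*\bar K,\qquad\Delta=|\det\bar A|,\qquad\psi(x)=|\det(x,\bar Ax)|.$$
These are determined by the history before the draw at time $t_0$, and $\|\bar K\|\le C$. For all $t<\sigma_{3N}$,
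$$|u_t-\bar Kx_t|+|x_{t+1}-\bar Ax_t|\le C\zeta\max(|x_t|,m_N).\tag{8}$$
Since $\psi(\bar Ax)=\Delta\psi(x)$, we obtain
$$|\psi(x_{t+1})-\Delta\psi(x_t)|\le C\zeta\max(|x_t|,m_N)^2.\tag{9}$$
By (7) and (8), $\psi(x_{\sigma_k-2})+\psi(x_{\sigma_k-1})\ge cm_k^2$. If $\Delta<1$, iterating (9) from $x_0=0$ gives $\psi(x_t)\le C\zeta m_N^2/(1-\Delta)$ for $t<\sigma_N$. Comparing the two at $k=N$, and then using (9) again, we get
$$\Delta\ge1-C\zeta,\qquad\psi(x_{\sigma_k})\ge c_0m_k^2\quad(N\le k\le2N).\tag{10}$$

**Inaccurate draws must recur.** Let $\alpha=c_0/(4\Gamma^2)$. Call a time $t\ge t_0$ *active* if $|x_t|\ge m_N$ and $\psi(x_t)\ge\alpha|x_t|^2$.

**Lemma 4.** *There is a constant $H$ such that, on $\mathcal B$, every active $t\le\sigma_{2N}$ is followed by a draw in $(t,t+H)$ at distance more than $r_0$ from $\theta_*$. Moreover, $\psi(x_{t+j})\ge\alpha|x_t|^2/2$ for $0\le j\le H$.*

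*Proof.* For any fixed $H$ and large $N$, we have $t+H<\sigma_{3N}$, and the second claim follows from (9) and (10).

Suppose there is no such draw. Let $t'$ be the first draw time in $(t,t+H)$, or $t+H$ if there is none. For $t\le s\le t'-2$ we have $\tilde\theta_s=\tilde\theta_{s+1}$, so $|(\tilde\theta_s-\theta_*)^\top z_s|\le G$. During these steps the state follows $A_c(\tilde\theta_t)$ with disturbances of size at most $2G$. The next step costs at most a factor $\Gamma$. From $t'$ on, the true closed loop contracts $\|\cdot\|_{P(\theta_*)}$. Hence
$$|x_{t+H}|\le C\varrho^H|x_t|+CG\le C(\varrho^H+\zeta)|x_t|,$$
with $C$ independent of $H$. For a large constant $H$ this contradicts the second claim. ∎

### 4.5 Final bound

We show that $\mathbb P(\mathcal B)\le e^{-cN^2}$. We condition on the history before the draw at time $t_0$. We may assume $|v_u|\ge c$ and $\Delta\ge1-C\zeta$, since otherwise $\mathcal B$ cannot occur.

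**Slow growth: $|1+\det\bar A|<1/N$.** Here $\Delta\le1+1/N$. Let $3N/2\le k\le2N$. Running (9) backwards from $\sigma_k$ gives, for $1\le j\le N$,
$$\psi(x_{\sigma_k-j})\ge(c_0/e-CN\zeta)m_k^2\ge c_0m_k^2/4.$$
The recursion cannot reach time $0$, where $\psi$ vanishes. These $N$ times are active, and their states have norm in $[cm_k,m_k)$. A given time thus arises from a bounded number of values of $k$. On $\mathcal B$, there are therefore at least $cN^2$ active times before $\sigma_{2N}$.

Select active times greedily, at least $H$ apart. They are stopping times. By Lem. 4, on $\mathcal B$ each of the first $cN^2/H$ blocks contains a draw made with $\theta_*\in\mathcal E_t$ that misses the $r_0$-ball. By Lem. 1, a block has this property with conditional probability at most $1-p_0^H$. The product is at most $e^{-cN^2}$.

**The remaining case: $|1+\det\bar A|\ge1/N$.** The models whose closed loop under $\bar K$ equals $\bar A$ are $\theta(b)=(\bar A-b\bar K,\,b)$, for $b\in\mathbb R^2$. Few of them choose the control required by (8). The next lemma is proved in App. A.

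**Lemma 5.** *Fix $\alpha',C_2>0$, and let $x$ be a unit vector with $\psi(x)\ge\alpha'$. For large $N$, the set*
$$\Omega_x=\big\{b:\operatorname{dist}(\theta(b),\mathcal S)\le C_2\zeta,\ \ |(K(\theta(b))-\bar K)x|\le C_2\zeta\big\}$$
*has area at most $C\zeta^{1/4}$.*

Take $\alpha'=\alpha\Gamma^{-2H}/2$. Call a draw time $t\ge t_0$ a *trial* if
$$\theta_*\in\mathcal E_t,\qquad|x_t|\ge m_N,\qquad\psi(x_t)\ge\alpha'|x_t|^2,\qquad v^\top W_t^{-1}v\ge c_1/G^2.$$
These conditions are decided before the draw. For small $c_1$, the last one holds on $\mathcal B$ up to time $\sigma_{3N}$, by (6) and $v^\top W_t^{-1}v\ge(v^\top v_*)^2/v_*^\top W_tv_*$. By Lem. 4, each interval $(\sigma_k,\sigma_k+H)$ with $3N/2\le k\le2N$ then contains a trial. So at least $N/(2H)$ trials occur before $\sigma_{3N}$.

At a trial, let $b_t=B_*+v_u(\tilde\theta_t-\theta_*)^\top v$, so that $\theta(b_t)=\theta_*+vv^\top(\tilde\theta_t-\theta_*)$. On $\mathcal B$ and before $\sigma_{3N}$, we have $\|\tilde\theta_t-\theta_*\|_{V_{t_0}}\le G$, and hence $\|\tilde\theta_t-\theta(b_t)\|\le C\zeta$. By (8), $b_t\in\Omega_{x_t/|x_t|}$ for a suitable $C_2$.

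By Lem. 1, the conditional density of $b_t$ at a trial is at most $C/(v^\top W_t^{-1}v)\le CG^2$. The inclusion thus has conditional probability at most $CG^2\zeta^{1/4}\le\zeta^{1/8}$, where we used $G\le C_0N^2$. Over the first $N/(2H)$ trials, the product is at most $\zeta^{N/(16H)}=e^{-cN^2}$.

**Proof of Thm. 2.** The case $r_*\le1$ follows from Thm. 1(i). Otherwise take $N=\lceil C_3\sqrt\ell\rceil$, with $C_3\ge1$ so large that $\mathbb P(\mathcal B)\le e^{-\ell}\le\delta/2$. Then take $\ell_0$ so large that $m_{4N}\le e^\ell$. By Lem. 2, $X_T<m_{4N}\le\exp(C\sqrt\ell)$ with probability at least $1-\delta$. ∎

## 5 Discussion

The analysis in [3] charges a logarithmic amount for each policy switch and relies on the determinant rule to make switches rare. When the state grows geometrically, however, the determinant doubles at every step. With two reachable dimensions these switches can sustain the growth, and a maximum episode length cannot prevent them. In the plane, TS escapes because a random model is increasingly unlikely to continue the pattern. Exact optimism can continue it by design.

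The results have three limitations. **1)** The lower bound holds in all dimensions, but the matching upper bound is proved only for $n=2$, $d=1$. **2)** The obstruction concerns the confidence level. The peak state is already superpolylogarithmic at $\delta=1/T$, but our regret lower bound is informative only when $\log(1/\delta)\gtrsim\log^2T$. It does not exclude $\widetilde O(\sqrt T)$ regret at fixed $\delta$. **3)** Thm. 3 uses a noise law with an atom at zero, and the tail of exact optimism under Gaussian noise is not determined here.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

[2] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

[3] M. Abeille, A. Lazaric. Thompson sampling for linear-quadratic control problems. AISTATS, 2017.

[4] M. Abeille, A. Lazaric. Improved regret bounds for Thompson sampling in linear quadratic control problems. ICML, 2018.

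[5] X. Chen, E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.

[6] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[7] D. Ho. Consistent model chasing is minimax optimal. arXiv:2608.13651.

[8] T. Kargin, S. Lale, K. Azizzadenesheli, A. Anandkumar, B. Hassibi. Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control. COLT, 2022.

[9] S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar. Reinforcement learning with fast stabilization in linear dynamical systems. AISTATS, 2022.

[10] P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[11] Y. Lu, Y. Mo. Safe linear-quadratic dual control with almost sure performance guarantee. arXiv:2103.13278.

[12] A. Mete, R. Singh, P. R. Kumar. Augmented RBMLE-UCB approach for adaptive control of linear quadratic systems. arXiv:2201.10542.

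[13] D. Russo, B. Van Roy, A. Kazerouni, I. Osband, Z. Wen. A tutorial on Thompson sampling. *Foundations and Trends in Machine Learning*, 2018.

[14] M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[15] S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

## A Proof of Lem. 5

Let $k(b)=K(\theta(b))-\bar K$ and $f(b)=k(b)x$, so that $A_c=\bar A+bk$. While $\theta(b)$ stays in a fixed small neighborhood of $\mathcal S$, the functions $P$ and $k$ are bounded together with their first two derivatives.

The map $b\mapsto\det(\bar A-b\bar K)$ is affine and has modulus at least $1/2$ at $b=0$. The set $\Omega_x$ lies in the ball of radius $S+1$. So the part of $\Omega_x$ where this determinant has modulus at most $\zeta^{1/4}$ has area at most $C\zeta^{1/4}$. Fix $b$ in the remaining part. By (1), $A_c=(I+bR^{-1}b^\top P)^{-1}(\bar A-b\bar K)$, so $|\det A_c|\ge c\zeta^{1/4}$. Also $|k|\ge c$, because $|\det A_c|\le\varrho^2$ while $\Delta\ge1-C\zeta$.

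**The Riccati solution moves.** Differentiating (1) with respect to $b$ in a direction $\xi$ gives
$$\dot P-A_c^\top\dot PA_c=k^\top\xi^\top PA_c+A_c^\top P\xi k.$$
Let $y=\bar Ax$. Since $\dot P$ is linear in $\xi\in\mathbb R^2$, we can choose a unit $\xi$ with $y^\top\dot Py=0$. The right side has norm at least $|k|\,|A_c^\top P\xi|$, so $\|\dot P\|\ge c\zeta^{1/4}$.

**The control moves with it.** Eq. (1) also gives
$$(P-\bar A^\top P\bar A)x=(Q+\bar K^\top R\bar K)x+(\bar K^\top R+\bar A^\top Pb)f(b).$$
Hence $w=(\dot P-\bar A^\top\dot P\bar A)x$ satisfies $|w|\le C(|\nabla f|+|f|)$. By Cayley–Hamilton, $\bar Ay=(\operatorname{Tr}\bar A)y-(\det\bar A)x$. Using $y^\top\dot Py=0$, we find
$$x^\top w=x^\top\dot Px,\qquad y^\top w=(1+\det\bar A)\,x^\top\dot Py.$$
The basis $(x,y)$ has bounded condition number, since $\psi(x)\ge\alpha'$. Thus $|w|\ge c\|\dot P\|/N$. As $|f|\le C_2\zeta$, we conclude that $|\nabla f(b)|\ge\gamma:=c\zeta^{1/4}/N$.

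**From gradient to area.** Cover the ball by $C/\gamma^2$ squares of side $c\gamma$. On a square that meets the remaining part of $\Omega_x$, one partial derivative of $f$ has modulus at least $\gamma/2$ throughout. By Fubini, $\{|f|\le C_2\zeta\}$ has area at most $C\zeta$ in that square. The total is at most $C\zeta/\gamma^2=CN^2\zeta^{1/2}\le\zeta^{1/4}$. ∎

## B Proof of Thm. 3

Here $A_*=2O$ commutes with rotations, and $J$ is invariant under orthogonal changes of basis. The gain $(0,2)$ shows that $J(\theta_*)\le6+20R<7$ for small $R$. Since $\|\theta_*\|=3$, Asm. 2 holds. Note that $J(A,b)\ge2$, with equality if and only if $A=0$. Constants in B.1 and B.2 are absolute, and notation is local to this appendix.

### B.1 An extremal property of weighted shifts

For $b\ne0$, rotate the basis so that $b=|b|e_1$. Put $\rho=R/|b|^2$ and $h(y)=\rho y/(\rho+y)$. The Riccati equation reads
$$P=I+A^\top MA,\qquad M=P-\frac{Pe_1e_1^\top P}{\rho+P_{11}}.$$
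For the *shift* $\Sigma(s_1,s_2)=\left(\begin{smallmatrix}0&-s_1\\s_2&0\end{smallmatrix}\right)$, the solution is $P=\operatorname{diag}(1+Y_2,1+Y_1)$, where
$$Y_1=s_1^2h(1+Y_2),\qquad Y_2=s_2^2(1+Y_1).\tag{11}$$
Its optimal gain annihilates $e_1$. Write its cost as $\Phi(s_1,s_2)=2+Y_1+Y_2$. Iterating (11) from zero shows that $Y_1,Y_2$ are nondecreasing in $s_1,s_2\ge0$. It follows that $\Phi$ is strictly increasing in each argument and that $\Phi-s_2^2$ is nondecreasing in $s_2$.

Write a general matrix as
$$A=(a_{ij})=\begin{pmatrix}p+q&-(\alpha+\gamma)\\\alpha-\gamma&p-q\end{pmatrix},\qquad\nu=\sqrt{q^2+\gamma^2}.$$
Its singular values are $|\sqrt{p^2+\alpha^2}\pm\nu|$. Set $\bar s_1=|\alpha|+\nu$ and $\bar s_2=(|\alpha|-\nu)_+$. Then $\|A\|^2\ge2p^2+\bar s_1^2+\bar s_2^2$.

**Lemma 6.** *There are $\rho_0,\varepsilon_0>0$ with the following property. Let $\|A\|\le4$, $b\neq0$ and $J(A,b)\le7$, and suppose that $\rho\le\rho_0$ or $\|A\|\le\varepsilon_0$. Then $J(A,b)\ge\Phi(\bar s_1,\bar s_2)$. Equality forces $a_{11}=a_{22}=0$, $|a_{12}|=\bar s_1$ and $|a_{21}|=\bar s_2$.*

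*Proof.* Conjugating by $\operatorname{diag}(1,-1)$ if necessary, assume $\alpha\ge0$. Let $A_1,A_2$ be the rows of $A$, and define
$$\omega=\nu-\gamma\in[0,2\nu],\qquad\mathsf w=2\alpha\omega+(\nu-\alpha)_+^2,\qquad\mathsf d=|A_2|^2-\bar s_2^2.$$
We have $|a_{21}|\ge\bar s_2$, and expanding gives $a_{21}^2=\bar s_2^2+\mathsf w-q^2$. Therefore
$$\mathsf w\ge q^2,\qquad\mathsf d=\mathsf w-q^2+a_{22}^2\ge a_{22}^2,\qquad|A_1|^2\ge\bar s_1^2+2p^2-\mathsf d.\tag{12}$$
Since $|a_{12}|\le\bar s_1$, the equality statement will follow once we show that equality forces $p=\mathsf d=0$.

*Case $\rho\le\rho_0$.* Let $\mathsf e=\mathsf d+\rho p^2$. If $\bar s_2>0$, then $a_{21}=\bar s_2+\omega$, so $\mathsf d\ge2\bar s_2\omega$. With $q^2\le2\nu\omega$, this gives $\bar s_2^2q^2\le C\mathsf d$. Since $a_{11}=a_{22}+2q=2p-a_{22}$,
$$|A_2|^2a_{11}^2\le C\mathsf d,\qquad\rho a_{11}^2\le C\mathsf e.\tag{13}$$
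Put $\kappa=P_{12}/P_{11}$. Then $M_{11}=h(P_{11})\in[\rho/2,\rho]$ and $M_{12}=\kappa M_{11}$. The off-diagonal Riccati equation is
$$P_{12}=M_{11}a_{11}a_{12}+M_{22}a_{21}a_{22}+M_{12}(a_{11}a_{22}+a_{12}a_{21}).$$
For small $\rho_0$ it gives $|\kappa|\le C(\rho|a_{11}|+|a_{22}|)\le C\sqrt{\mathsf e}$. Let $Z_i=M_{ii}|A_i|^2$. By (12) and (13),
$$J=2+Z_1+Z_2+2M_{12}\langle A_1,A_2\rangle\ge2+Z_1+Z_2-C\rho\mathsf e,\qquad P_{11}\ge1+Z_2-C\mathsf e.$$
With $y=(-\kappa,1)$, we also have
$$M_{22}\ge y^\top Py\ge1+M_{11}\big((Ay)_1+\kappa(Ay)_2\big)^2\ge1+Z_1-C\rho(a_{11}^2+a_{22}^2),$$
because the bracket equals $a_{12}+O(a_{11}^2+a_{22}^2)$. Using (12), (13) and $0\le h'\le\rho^2$ on $[1,\infty)$, we obtain
$$Z_1=\bar s_1^2h(1+Z_2)+\iota_1,\quad\iota_1\ge\rho p^2-C\rho\mathsf e,$$
$$Z_2=\bar s_2^2(1+Z_1)+\iota_2,\quad\iota_2\ge\mathsf d-C\rho\mathsf e.$$
Subtract (11) at $(\bar s_1,\bar s_2)$. By the mean value theorem, for some $0\le k\le C\rho^2$,
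$$Z_1+Z_2-Y_1-Y_2=\frac{(1+\bar s_2^2)\iota_1+(1+k)\iota_2}{1-k\bar s_2^2}\ge\mathsf e-C\rho\mathsf e.$$
So $J-\Phi(\bar s_1,\bar s_2)\ge\mathsf e/2$ for a small $\rho_0\le1$, which we now fix.

*Case $\rho>\rho_0$ and $\|A\|\le\varepsilon_0$.* Put $\chi=1/(1+\rho)$, so that $\chi>0$ and $1-\chi\ge\rho_0/2$. By the implicit function theorem, $P$ is smooth in $(A,\chi)$ for small $A$ and $\chi\in[0,1]$. It is even in $A$. Hence
$$J=2+\|A\|^2-\chi|A_1|^2+F_0(A)+\chi F_1(A,\chi),$$
where $F_0,F_1$ are smooth and vanish to fourth order at $A=0$. Both are invariant under $(p,q)\mapsto(-p,-q)$, which is a sign change followed by conjugation by $\operatorname{diag}(1,-1)$. The term $F_0$ corresponds to having no control, so it depends only on $(p,\alpha,\nu)$.

Let $A^\circ$ have coordinates $(p,q,\alpha,\gamma)=(0,0,\alpha,\nu)$. It is a shift, and $J(A^\circ,b)\ge\Phi(\bar s_1,\bar s_2)+(\nu-\alpha)_+^2$. Passing from $A$ to $A^\circ$ changes $F_0$ by at most $C\|A\|^2p^2$. Setting first $p=q=0$ and then $\gamma=\nu$ changes $F_1$ by at most
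$$C\|A\|^2\big(p^2+q^2+(\alpha+\nu)\omega\big)\le C\|A\|^2(p^2+\mathsf w).$$
The last step follows by treating $\nu\le2\alpha$ and $\nu>2\alpha$ separately. Computing the quadratic terms, we get
$$J-\Phi(\bar s_1,\bar s_2)\ge(2-\chi)p^2-2\chi pq+\chi\mathsf w-C\varepsilon_0^2(p^2+\chi\mathsf w).$$
By (12), $2|pq|\le(2-\chi)p^2+\mathsf w/(2-\chi)$. The right side is therefore at least $(\rho_0/4-C\varepsilon_0^2)(p^2+\chi\mathsf w)$. For small $\varepsilon_0$ this is nonnegative, and it vanishes only if $p=\mathsf w=0$. In that case $q=0$ and $\mathsf d=0$. ∎

### B.2 The optimistic model does not act

**Lemma 7.** *Let $R$ be small enough. Suppose that exactly one disturbance up to time $t$ is nonzero, that it occurred before $t$, and that all earlier controls are zero. Then every minimizer $\theta=(A,b)$ of $J$ on $\mathcal E_t\cap\mathcal S$ has $K(\theta)x_t=0$.*

*Proof.* The nonzero past states have the form $A_*^{-j}x_t$. So $U=\sum_{s<t}x_sx_s^\top$ has eigenvectors $x_t$ and $Ox_t$, with eigenvalues $U_1\le U_2/4$ and $U_2>0$. With $E=A-A_*$,
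$$\mathcal L_t(A,b)=\operatorname{Tr}(EUE^\top)+\lambda(\|A\|^2+|b|^2).$$
By (3), $\mathcal E_t$ is a sublevel set of $\mathcal L_t$, and it contains $\theta_*$. Hence $J(\theta)<7$. If $A=0$ or $b=0$, then $K(\theta)=0$, so assume that neither holds.

*Step 1: Lem. 6 applies to $\theta$.* Let $J_1$ be the optimal cost with unit control weight, so that $J(A,b)=J_1(A,b/\sqrt R)$. Consider the compact set
$$\mathcal K=\{(A,w):\varepsilon_0\le\|A\|\le4,\ |w|^2\le1/\rho_0,\ J_1(A,w)\le7\}.$$
At each point of $\mathcal K$, some $w'$ has $J_1(A,w')<J_1(A,w)$. Indeed, take $w'=2w$ if the optimal gain is nonzero, and any $w'$ with $A^\top Pw'\ne0$ otherwise. By a finite cover, there are constants $C_4$ and $\vartheta\in(0,1)$ such that we can choose $|w'|\le C_4$ with $J_1(A',w')<J_1(A,w)$ whenever $\|A'-A\|\le7\vartheta$.

We have $\hat\theta_t=(\hat A,0)$, where $\hat A=A_*U(U+\lambda I)^{-1}$ has norm at most $3$. Suppose that $(A,b/\sqrt R)\in\mathcal K$, and let $\theta''=((1-\vartheta)A+\vartheta\hat A,\ \sqrt R\,w')$. If $\sqrt R\,C_4\le\vartheta$, then $\|\theta''\|\le4$. Since $V_t$ is block diagonal,
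$$\|\theta''-\hat\theta_t\|_{V_t}\le(1-\vartheta)\beta_t+\sqrt\lambda\,\vartheta\le\beta_t.$$
But $J(\theta'')<J(\theta)$, contradicting minimality. So $\rho\le\rho_0$ or $\|A\|\le\varepsilon_0$.

*Step 2: $A$ is antidiagonal in the basis of $b$.* The singular values of $E$ are $\varsigma_\pm=|\sqrt{p^2+(2-\alpha)^2}\pm\nu|$. Set
$$s_1=(2-\varsigma_-)_+\le\bar s_1,\qquad s_2=(2-\varsigma_+)_+\le\bar s_2.$$
In the basis $(x_t,Ox_t)/|x_t|$, let $\theta'=(\Sigma(s_1,s_2),|b|e_1)$. Then $\|\theta'\|\le\|\theta\|$, and
$$\operatorname{Tr}(EUE^\top)\ge U_1\varsigma_+^2+U_2\varsigma_-^2\ge U_1(2-s_2)^2+U_2(2-s_1)^2.$$
So $\mathcal L_t(\theta')\le\mathcal L_t(\theta)$. By Lem. 6, $J(\theta')=\Phi(s_1,s_2)\le\Phi(\bar s_1,\bar s_2)\le J(\theta)$, and minimality makes these equalities. Thus $s_i=\bar s_i$. In the basis $f_1=b/|b|$, $f_2=Of_1$, the matrix $A$ is antidiagonal with $|a_{12}|=s_1$ and $|a_{21}|=s_2$. In particular, $K(\theta)f_1=0$.

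We also have $\mathcal L_t(\theta')=\mathcal L_t(\theta)$. Otherwise, shrinking $(s_1,s_2)$ slightly would keep $\theta'$ feasible and lower its cost.

*Step 3: $b$ is parallel to $x_t$.* Suppose first that $s_1=s_2=s\in(0,2]$. Lem. 6, applied to nearby shifts of the same norm, gives $\Phi(s_2',s_1')\ge\Phi(s_1',s_2')$ for $s_1'\ge s_2'$. So $\partial_1\Phi\le\partial_2\Phi$ at $(s,s)$, and $\partial_2\Phi\ge2s>0$. Moving $(s_1,s_2)$ in the direction $(1/2,-1)$ then strictly decreases the cost and the norm of $\theta'$. It also strictly decreases $\mathcal L_t$, since $U_1\le U_2/4$. This contradicts minimality, so $s_1>s_2$.

The vectors $Ef_1$ and $Ef_2$ are orthogonal, and therefore
$$\operatorname{Tr}(EUE^\top)\ge(2-s_2)^2f_1^\top Uf_1+(2-s_1)^2f_2^\top Uf_2.$$
Unless $f_1$ is parallel to $x_t$, the right side exceeds $U_1(2-s_2)^2+U_2(2-s_1)^2$. That would contradict $\mathcal L_t(\theta')=\mathcal L_t(\theta)$. Hence $K(\theta)x_t=0$. ∎

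### B.3 Conclusion

We show by induction that $u_t=0$ before the second nonzero disturbance. Let $s\le t$ be the start of the current episode. If $0\in\mathcal E_s$, every minimizer has $A=0$, and its gain is zero.

Otherwise, let $U=\sum_{j<s}x_jx_j^\top$. By (3), $16\lambda\le\beta_s^2<\mathcal L_s(0)=4\operatorname{Tr}U$. So the first disturbance occurred before $s$, and Lem. 7 gives $u_s=0$. Moreover,
$$|x_s|^2\ge3\operatorname{Tr}U>\lambda+\operatorname{Tr}U,$$
so $\det V_{s+1}>2\det V_s$. The episode has length one, hence $t=s$ and $u_t=0$.

Finally, let $p\ge1$ be the exponent in the theorem and put $\kappa=1-2^{-1/p}$. Let each $\epsilon_t$ be zero with probability $1-\kappa$, and uniform on $\{\pm\sqrt{2/\kappa}\,e_1,\pm\sqrt{2/\kappa}\,e_2\}$ otherwise. This noise satisfies Asm. 1 with $L=\sqrt{2/\kappa}$. For $j<T$, the event $\epsilon_1\ne0=\epsilon_2=\dots=\epsilon_{j+1}$ has probability $\kappa2^{-j/p}$, and it forces $|x_{j+1}|\ge2^j$.

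The largest $j$ with $\kappa2^{-j/p}>1/T$ gives $X_T\ge(\kappa T)^p/2$ with probability greater than $1/T$. Taking $j=T-1$ gives $\mathbb E\,\mathrm{Reg}(T)\ge\kappa2^{T-1}-7(T+1)$. The claim about TS is Thm. 2. ∎
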